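# The Early Exercise Premium Captured by Parametric Rules for Maximum Options on Many Assets

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how much of the early exercise premium of a maximum call survives when the exercise rule watches only the few highest prices. The $n$ assets are independent, identically distributed and log-normal, with a positive dividend yield. There are $N$ equally spaced exercise dates, and $n\to\infty$ with the market parameters, strike and maturity fixed. The answer changes abruptly at $N^*=4\log n/\log\log n$. If $N/N^*$ tends to a limit below one, a threshold on the payoff captures the whole premium. If the limit is above one, rules that watch only the payoff capture none of it. The two-parameter rule of García (2003) captures the whole premium when $N/N^*\to\infty$, which includes continuous exercise. For a finite limit above one, no fixed number of order statistics suffices, and their best share is computed exactly. A different two-parameter family captures the whole premium in all these cases. The case $N/N^*\to1$ is not treated.

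*JEL classification:* C15, C63, G13.

*Keywords:* American options, parametric exercise rules, multiple state variables, extreme values.

## 1 Introduction

The call on the maximum of several assets is the standard test of simulation methods for American options. Many of these methods reduce the state to a few numbers before deciding whether to exercise. Barraquand and Martineau (1995) keep only the payoff, and Andersen (2000) uses thresholds on the payoff for swaptions. Raymar and Zwecher (1997) add a second statistic. García (2003) exercises when the option is deep enough in the money and the highest price is far enough above the second highest. He finds small errors for five assets, and suggests the third highest price as a further candidate.

The loss caused by such a restriction, which García calls the approximation bias, does not decrease with the number of simulated paths. Boyle, Broadie, and Glasserman (1997) point this out for methods based on the payoff alone. The convergence rates of Belomestny (2011) concern the sampling error within a given class of rules. Broadie and Detemple (1997) and Villeneuve (1999) describe the optimal exercise region for a fixed number of assets. More recently, neural networks have priced the same contract with up to 500 assets (Becker, Cheridito, and Jentzen (2019); see also Reppen, Soner, and Tissot-Daguette (2023)). Gonon (2022) proves that networks of size polynomial in the dimension can approximate its value at a fixed number of dates. I know of no published result on what the simple rules lose as the dimension grows.

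The question here is whether García's two statistics are the right ones when there are many assets. Price errors cannot settle this, because even the rule that never exercises early has a relative error tending to zero (Theorem 3). I therefore measure a class of rules by the share of the early exercise premium that it captures.

The answer depends on the number of exercise dates (Theorem 1). With few dates, the second statistic is asymptotically unnecessary. With many dates, it is both necessary and sufficient. In between lies a window in which every order statistic matters. Replacing the second highest price by an $\ell^p$ norm of all the other prices removes the loss in this window (Theorem 2).

The proofs use the Poisson description of the highest among many Brownian motions, which goes back to Brown and Resnick (1977). The mechanism behind the transition is the freezing of sums of random exponentials, known from Derrida (1981) and Ben Arous, Bogachev, and Molchanov (2005). What is new is its appearance in an optimal stopping problem, together with the resulting shares and premia. All results are limits for independent, identically distributed assets. They give no error bound for a particular $n$.

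Section 2 presents the model and the results. Section 3 evaluates the limiting shares. All proofs are in the Appendix.

## 2 Exercise rules for maximum options

### 2.1 An illustrative example

The following calculation is only a guide. Consider the last date before maturity. Exercise saves the dividend on the leading asset, and gives up the chance to switch to a rival.

Measure log prices in units of the typical spacing between the highest ones. The rivals then resemble a Poisson process $(Z_j)$ with intensity $e^{-z}dz$. Before maturity each moves by a Gaussian step of variance $s\approx2\log n/N$.

Ignore powers of $\log\log n$. As a fraction of the leading price, a rival at distance $y$ is worth about $e^{-y^2/4s}/\sqrt{\log n}$, and the dividend is about $1/\log n$. The two balance at $y=\sqrt{2s\log\log n}$. Near this distance the value of a rival decays like $e^{-y/\alpha}$, where $\alpha^2=N^*/N$. The right to switch is therefore roughly proportional to
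$$\sum_j e^{Z_j/\alpha}.$$

For $\alpha>1$ this sum is carried by a large crowd of distant rivals. It is predictable, and only the leader needs to be watched. For $\alpha<1$ it is carried by the nearest rivals, and its limit has infinite mean, so a holder who ignores them is heavily penalized. As $\alpha\to0$ only the nearest rival counts.

### 2.2 The pricing problem

Under the pricing measure let
$$S^i_t=S_0\exp\big((r-\delta-\sigma^2/2)t+\sigma W^i_t\big),\qquad i=1,\dots,n,$$
with independent Brownian motions $W^i$. Write $S^{(1)}_t\ge S^{(2)}_t\ge\cdots$ for the ordered prices. The discounted payoff is $h_t=e^{-rt}(S^{(1)}_t-K)^+$. Exercise is allowed at $0,T/N,\dots,T$, or throughout $[0,T]$ if $N=\infty$.

**Assumption 1** *The parameters $r,K\ge0$ and $\delta,\sigma,T,S_0>0$ are fixed. The number $N=N(n)\in\{2,3,\dots,\infty\}$ satisfies*
$$\frac{4\log n}{N\log\log n}\to\alpha^2\quad\text{for some }\alpha\in[0,\infty],\ \alpha\ne1 .$$

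A fixed finite $N$ gives $\alpha=\infty$, and continuous exercise gives $\alpha=0$.

Let $V=\sup_\tau\mathbb E[h_\tau]$ and $V^E=\mathbb E[h_T]$. The *share* of a class $\mathcal C$ of stopping times is
$$\rho(\mathcal C)=\frac{\sup_{\tau\in\mathcal C}\mathbb E[h_\tau]-V^E}{V-V^E}.$$

**Example 1 (The $k$ highest prices)** The class $\mathcal C_k$ contains every stopping time that uses only $S^{(1)},\dots,S^{(k)}$ at the current and past exercise dates. □

**Example 2 (García's rule)** A rule in $\mathcal C_G$ exercises at the first date at which
$$S^{(1)}_t-K>\theta^1_t\quad\text{and}\quad S^{(1)}_t-S^{(2)}_t>\theta^2_t ,$$
or else at $T$. The thresholds can be chosen freely at each date and may be infinite. □

**Example 3 (Norm rules)** A rule in $\mathcal C_{\rm norm}$ exercises at the first date at which
$$S^{(1)}_t>\theta_t\,\big\|(S^{(2)}_t,\dots,S^{(n)}_t)\big\|_p ,\tag{1}$$
or else at $T$. Here $p\in[1,\infty]$ and $\theta_t\in(0,\infty]$. □

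### 2.3 Shares and size of the premium

Let $\gamma_1<\gamma_2<\cdots$ be the points of a unit Poisson process on $(0,\infty)$. For $0<\alpha<1$ put $\beta=1/\alpha$ and
$$\Sigma=\sum_{j\ge1}\gamma_j^{-\beta},\qquad \Sigma_k=\mathbb E[\Sigma\mid\gamma_1,\dots,\gamma_{k-1}]=\sum_{j<k}\gamma_j^{-\beta}+\frac{\gamma_{k-1}^{1-\beta}}{\beta-1}\quad(k\ge2).$$

**Theorem 1** *Under Assumption 1 the following hold as $n\to\infty$.*

*(a) If $\alpha>1$, then $\rho(\mathcal C_1)\to1$ and $\rho(\mathcal C_G)\to1$. One threshold on the payoff, at the last date before maturity, achieves this.*

*(b) If $0<\alpha<1$, then $\rho(\mathcal C_1)\to0$, and for each fixed $k\ge2$,*
$$\rho(\mathcal C_k)\to\rho_k(\alpha)=\frac{\pi\alpha}{\sin\pi\alpha}\,\mathbb E\big[\Sigma_k^{-\alpha}\big].$$
*These limits increase strictly to one as $k\to\infty$. García's rule satisfies $\limsup\rho(\mathcal C_G)\le\rho_2(\alpha)<1$ and*
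$$\liminf\rho(\mathcal C_G)\ge\frac{\pi\alpha}{\sin\pi\alpha}\Big(\frac{1-\alpha}{1+\alpha}\Big)^{\alpha}\sup_{c>0}\frac{(1-e^{-c})^{1+\alpha}}{\big(1-(1+c)e^{-c}\big)^{\alpha}} .\tag{2}$$

*(c) If $\alpha=0$, then $\rho(\mathcal C_1)\to0$ and $\rho(\mathcal C_G)\to1$.*

The upper bounds allow the holder to remember everything she has observed. Memory therefore does not rescue a rule based on the payoff. The next theorem shows that the loss in (b) comes from the choice of statistics, since two parameters per date are enough.

**Theorem 2** *Under Assumption 1, $\rho(\mathcal C_{\rm norm})\to1$. This is achieved with $p=1$ if $\alpha>1$, with some $p\sim\sqrt{2\log n}/(\alpha\sigma\sqrt T)$ if $0<\alpha<1$, and with $p=\infty$ if $\alpha=0$.*

The last theorem measures the premium itself.

**Theorem 3** *Under Assumption 1 let $\varpi=(V-V^E)/V$. Then $\varpi\to0$, and more precisely:*

*(a) If $\alpha=\infty$, then $\log\varpi\sim-\log n/(N-1)$.*

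*(b) If $0<\alpha<\infty$, then $\varpi=(\log n)^{-1-e(\alpha)+o(1)}$, where*
$$e(\alpha)=\begin{cases}\alpha,&\alpha<1,\\ (1+\alpha^2)/2,&1<\alpha\le\sqrt2,\\ \alpha^2/4+\alpha/\sqrt2,&\alpha\ge\sqrt2.\end{cases}$$

*(c) If $(\log n\log\log n)/N\to\kappa<\infty$, then*
$$\varpi\sim\frac{\delta T\,J(\kappa)}{\log n\,\log\log n},\qquad J(\kappa)=\kappa\sum_{j\ge1}e^{-2\sqrt{j\kappa}},\quad J(0)=\tfrac12 .$$

For continuous exercise the relative premium is thus asymptotic to $\delta T/(2\log n\log\log n)$, whatever the volatility, interest rate and strike.

## 3 Numerical results

No simulation is reported here. The table evaluates the bound (2) at a nearly optimal $c$.

| $\alpha$ | 0.25 | 0.50 | 0.65 | 0.80 | 0.90 |
|---|---|---|---|---|---|
| $c$ | 4.8 | 2.15 | 1.3 | 0.67 | 0.32 |
| Bound (2) | 0.979 | 0.947 | 0.939 | 0.949 | 0.968 |

The lowest value is about 0.94. At $\alpha=1/2$ the best rule based on two prices has share
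$$\rho_2(1/2)=\frac\pi2\int_0^\infty\frac{xe^{-x}}{\sqrt{1+x}}\,dx\approx0.976 .$$
There García's rule loses between about 2.4% and 5.3% of the premium, while a rule based on the payoff loses all of it.

The limits involve $\log\log n$ and should be expected to set in slowly. They do carry a warning about the usual benchmark, which fixes $N=9$ and increases $n$. Along that sequence the relative premium is $n^{-1/8+o(1)}$, and a single threshold captures a share of it tending to one.

## 4 Conclusion

For maximum options on many independent, identically distributed assets, the information needed for early exercise is governed by the number of dates relative to $4\log n/\log\log n$. García's first condition is the right one well below this scale, and his second is the right one well above it. In the window between them his rule loses a positive share of the premium, which the norm rule (1) recovers. The critical case $\alpha=1$, the exact share of his rule inside the window, and assets with unequal or correlated dynamics remain open.

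## Appendix

**Notation and first estimates.**

After rescaling, $T=S_0=1$. Put $\Delta=1/N$. I take $K=0$ until the last step. I pass to subsequences freely; an estimate proved along every sequence of dates in a range is uniform on that range. Write $\varphi$, $\Phi$ and $\bar\Phi=1-\Phi$ for the standard normal density, distribution function and tail, and $\varphi_s$ for the centered normal density with variance $s$.

Let
$$M_t=e^{-rt}S^{(1)}_t,\qquad G_t=M_t-\mathbb E_t[M_1],\qquad I_t=\mathbb E[M_t;G_t>0].$$
A rule $\tau$ beats the European option by $\mathbb E[G_\tau]$. Let $\Pi$ be the supremum of this gain. Holding the leader gives
$$\mathbb E_t[M_{t'}]\ge e^{-\delta(t'-t)}M_t\qquad(t'\ge t),\tag{3}$$
also at stopping times. With $u=1-t$ it follows that
$$\mathbb E[G_t^+]\le\delta uI_t,\qquad \Pi\le\delta\Delta\sum_{t<1}I_t\quad(N<\infty).\tag{4}$$
For the second bound, let $U$ be the Snell envelope of $M$. Its Doob decomposition gives $\Pi=\sum_t\mathbb E(M_t-\mathbb E_tU_{t+\Delta})^+$, and $\mathbb E_tU_{t+\Delta}$ dominates both $\mathbb E_tM_{t+\Delta}$ and $\mathbb E_tM_1$.

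Let $m>0$ solve $n\varphi(m)=m$, and put $\ell=\log m$ and $s=m^2u$. Then $m^2\sim2\log n$, and $s/\ell\to\alpha^2$ at $u=\Delta$. The *position* of asset $i$ is
$$X^i_t=m(W^i_t-m)+s/2 .$$
Its discounted price is $y_te^{\sigma X^i_t/m}$, where $y_t=\exp(\sigma m-\sigma s/2m-(\delta+\sigma^2/2)t)$. Its density, multiplied by $n$, is
$$f_t(x)=t^{-1/2}\exp\Big(-\frac1t\Big[x+\frac{(x-s/2)^2}{2m^2}\Big]\Big).\tag{5}$$
Put $L(y)=\int_y^\infty f_t$ and $w(x)=y_te^{\sigma x/m}f_t(x)$. Since $f_1(x)\le e^{-x}$ and $\max_iX^i_1$ is tight, $\mathbb E[M_1]\sim y_1$. Together with (3), this bound on $f_1$ also gives $\|M_t\|_b\le C_by_1$ for every $b<\infty$.

Suppose asset 1 has position $x$, and the others have positions $Z_1>Z_2>\cdots$. Let $R=\max_j(Z_j+\sqrt s\,\xi_j)$, with independent standard normal $\xi_j$, and let $D=e^{\delta u}-1$. Write $M_1$ as the discounted terminal price of asset 1 plus the value of switching. This gives
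$$e^{-rt}S^1_t-\mathbb E_t[M_1]=e^{-rt}S^1_t\,e^{-\delta u}\big(D-H(x)\big),\tag{6}$$
where
$$H(x)=\int q(v-x)\,\mathbb P(R>v\mid Z)\,dv,\qquad q(v)=\frac\sigma m\,e^{\sigma v/m-\sigma^2u/2}\,\Phi(v/\sqrt s).$$
With a single rival at distance $y$, $H$ is the exchange value of Margrabe (1978),
$$\psi(y)=\frac\sigma m\int_y^\infty e^{-\sigma v/m}\,\bar\Phi\Big(\frac{v-\sigma s/m}{\sqrt{2s}}\Big)dv .\tag{7}$$
In general,
$$\psi(x-Z_1)\le H(x)\le\sum_j\psi(x-Z_j).\tag{8}$$

Put $\bar H=\mathbb E[H]$. Convolutions and tail integrals of log-concave functions are log-concave (Prékopa (1973)). Hence $\psi$ and $\bar H$ are log-concave. They are also decreasing.

**Lemma 1** *Uniformly for $u>1/2$, $I_t\le y_1n^{-1+o(1)}$.*

*Proof.* Let $\theta=e^{\sigma(1-\varepsilon)m}$. If $G_t>0$ and $M_t\le\theta$, Markov's inequality gives $\mathbb P_t(M_1\le2\theta)\ge1/2$. So for large $n$,
$$\mathbb P(G_t>0)\le\mathbb P(M_t>\theta)+2\,\mathbb P(M_1\le2\theta)\le ne^{-(1-\varepsilon)^2m^2}+2e^{-n^\varepsilon}.$$
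Apply Hölder's inequality with a high moment of $M_t$, and let $\varepsilon\to0$. □

Define $\chi(s)=s+\ell$ for $s\le2\ell$, and $\chi(s)=s/2+\sqrt{2s\ell}$ for $s\ge2\ell$. Note that $\chi'\ge1/2$, and that $\chi(s)>2\sqrt{s\ell}$ for $s>\ell$.

**Lemma 2** *Let $u\le1/2$ and $\liminf s/\ell>1$. Then*
$$I_t\le y_1e^{-\chi(s)/t+o(s)},\qquad \mathbb E[G_t^+]=uy_1e^{-\chi(s)/t+o(s)} .$$
*There are an event $A=\{M_t>\theta\}$, and an event $A$ of the form (1) with $p=1$, each satisfying $\mathbb E[G_t;A]\sim\mathbb E[G_t^+]$ and $u\,\mathbb P(A)=o(\mathbb E[G_t^+])$.*

*Proof.* Assume $\ell/s\to\vartheta\in[0,1)$, and define $x_*$ by $\bar H(x_*)=D$.

*Step 1: the threshold.* The variable $R-s/2$ is distributed as the highest of $n-1$ positions at time 1. So $\mathbb P(R-s/2>a)\le e^{-a^+}$. If $u\to0$, this probability equals $e^{-a^++o(s)}$ for $a=O(s)$. For fixed $b>0$, Laplace's method gives
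$$m\bar H(s/2+bs)\le e^{-s\,i(b)+o(s)},\qquad i(b)=\min_{a\ge0}\Big[a+\tfrac12\big((b-a)^+\big)^2\Big],$$
with equality to this precision if $u\to0$. Here $i(b)=b^2/2$ for $b\le1$, and $i(b)=b-1/2$ for $b\ge1$. Also $\mathbb P(R>s/2)$ is bounded below, so
$$\bar H(s/2-bs)\ge c_b\,s/m,\qquad\text{whereas } D\asymp s/m^2 .$$
Now $mD=e^{-\vartheta s+o(s)}$, and $\vartheta>0$ implies $u\to0$. Therefore $x_*=\chi(s)+o(s)$, and $x_*<2s$ for large $n$.

Since $\bar H(0)\ge eD$, log-concavity gives
$$\bar H(x_*-1)\ge De^{1/2s},\qquad \bar H(x_*+d)\le De^{-d/2s}\quad(d\ge0).$$
By (5), $(\log w)'$ is at most $-1/2$ on $[x_*-1,\infty)$ and is bounded on $[x_*-1,x_*+1]$. Hence $\int_{x_*-1}^\infty w\le Cw(x_*)$, and
$$Q:=e^{-\delta u}\int_{x_*}^\infty w\,(D-\bar H)\,dx\quad\text{satisfies}\quad cDw(x_*)/s\le Q\le CDw(x_*).\tag{9}$$
Also $(x_*-s/2)^2/m^2=o(s)$, so $w(x_*)=y_1e^{-\chi(s)/t+o(s)}$.

*Step 2: the rivals are rarely weaker than average.* Choose $c_0>0$ with $5c_0<\lim\chi(s)^2/4s^2-\vartheta$. Put $\eta=e^{-c_0s}$ and $j_0=\eta^{-3}$. Let $B$ be the event that
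$$\#\{i:X^i_t>y\}\ge1+(1-\eta)L(y)\quad\text{whenever }L(y)\ge j_0 .$$
Apply the binomial bound $\mathbb P(\mathrm{Bin}<(1-\eta/2)j)\le e^{-\eta^2j/8}$ at the levels where $L$ equals an integer $j\ge\lfloor j_0\rfloor$. This gives $\mathbb P(B^c)\le\exp(-e^{c_0s}/10)$.

Let $\Lambda=L*\varphi_s$ and $\Lambda'=\min(L,j_0)*\varphi_s$. On $B$, whichever asset is removed,
$$\sum_j\bar\Phi\big((v-Z_j)/\sqrt s\big)\ge(1-\eta)\Lambda(v)-\Lambda'(v).$$
Moreover $\mathbb P(R>v)\le1-(1-\Lambda(v)/n)^n\le(1+2/n)(1-e^{-\Lambda(v)})$. Using $1-\prod(1-a_j)\ge1-e^{-\sum a_j}$, we obtain on $B$
$$\mathbb P(R>v\mid Z)\ge(1-2\eta)\,\mathbb P(R>v)-\Lambda'(v).$$

Since $\int q(v-x)\varphi_s(v-y)\,dv=-\psi'(x-y)$,
$$\int q(v-x)\Lambda'(v)\,dv\le j_0\psi(x)+\int_0^\infty f_t(z)\psi(x-z)\,dz .$$
The right side decreases in $x$, so consider $x=x_*-1<2s$. For $z\ge0$ we have $f_t(z)\le\sqrt2e^{-z}$. By (7), $m\psi(y)\le e^{-y^2/4s+o(s)}$ on $[0,2s]$, and $m\psi(y)\le C(s+|y|)e^{\sigma|y|/m}$ for $y<0$. The function $z+(x-z)^2/4s$ increases on $[0,x]$. So the right side is at most $m^{-1}j_0e^{-x^2/4s+o(s)}$, which is at most $\eta D$ by the choice of $c_0$. Thus on $B$,
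$$H(x)\ge(1-2\eta)\bar H(x)-\eta D\qquad(x\ge x_*-1).$$

*Step 3: upper bounds.* As $\eta s\to0$, this gives $H(x_*-1)>D$ on $B$. So on $B$, $G_t>0$ requires a leader above $x_*-1$, and for such a leader $(D-H)^+\le(D-\bar H)^++3\eta D$. By Cauchy–Schwarz, $\mathbb E[M_t;B^c]=o(w(x_*)/s)$. Summing (6) over the possible leaders and using (9),
$$I_t\le Cw(x_*),\qquad \mathbb E[G_t^+]\le(1+o(1))Q .$$

*Step 4: the rules.* Let $A$ be the event that some position exceeds $x_*$. The expectation of (6), summed over all assets above $x_*$, is exactly $Q$. Assets that do not lead contribute at most $DL(x_*)\int_{x_*}^\infty w=o(Q)$ to this sum. Hence $\mathbb E[G_t;A]\sim Q$. Also $\mathbb P(A)\le Cf_t(x_*)\le Ce^{-\sigma m/2}w(x_*)$, so $u\,\mathbb P(A)=o(Q)$.

For $p=1$, use the Marcinkiewicz–Zygmund inequality with a high moment. Outside an event of probability $O(n^{-10})$, every sum of $n-1$ prices is within a factor $\exp(\pm\sigma n^{-1/4}/m)$ of its mean. For a suitable $\theta_t$, (1) is then a threshold on the leader's position lying in $[x_*,x_*+3n^{-1/4}]$. The gain falls by at most $Cn^{-1/4}Dw(x_*)+Cy_1n^{-5}$. This is $o(Q)$, because $Q\ge y_1n^{-1+o(1)}$. □

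For the remaining dates define $g$ by $\psi(g)=D$, and put $\nu=y_1De^{-g}$.

**Lemma 3** *If $\ell^{-2}\le s\le2\ell$, then $g\sim2\sqrt{s\ell}$ and $I_t\le(1+o(1))y_1e^{-g}$.*

*Proof.* For $y\asymp\sqrt{s\ell}$, (7) gives $m\psi(y)=e^{-y^2/4s+O(\log\ell)}$ and $-(\log\psi)'(y)\sim y/2s$. Since $mD=e^{-\ell+O(\log\ell)}$, the formula for $g$ follows. Log-concavity gives
$$\psi(g+y)\le De^{-\beta_ny}\quad(y\in\mathbb R),\qquad\text{where }\beta_n=-(\log\psi)'(g)\sim\sqrt{\ell/s}.\tag{10}$$

By (5), $f_t(x)$ and $w(g+x)/(y_1e^{-g})$ converge locally uniformly to $e^{-x}$. Being log-concave, they are bounded by $Ce^{-x+\varepsilon|x|}$ for any fixed $\varepsilon>0$. The function $\log\mathbb P(Z_1\le x)$ is concave and tends to $-e^{-x}$. So $\mathbb P(Z_1\le x)\le C_be^{bx}$ for every $b>0$.

By (8), $H(g+x)<D$ forces $Z_1<x$. Dominated convergence now gives
$$I_t\le\int w(g+x)\,\mathbb P(Z_1<x)\,dx\sim y_1e^{-g}.\qquad\square$$

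Lemmas 1–3 give, uniformly over all dates with $s\ge\ell^{-2}$,
$$I_t\le(1+o(1))\,y_1\exp\big(-(2-o(1))\sqrt{s\ell}\big).\tag{11}$$

Three facts are shared by the next two lemmas, in which $s\ge\ell^{-2}$ and $s/\ell\to\alpha^2<1$.

First, for an event $A$ that is symmetric in the assets, (6) gives
$$\mathbb E[G_t;A]=De^{-\delta u}\int w(g+x)\,\mathbb E\Big[1-\frac{H(g+x)}D;\,A,\ Z_1<g+x\ \Big|\ X^1_t=g+x\Big]dx .\tag{12}$$
The inner expectation is at most $\mathbb P(Z_1<x)$. Upper limits may therefore be taken inside the integral.

Second, by (8) and (10),
$$H(g+x)\le De^{-\beta_n(x-Z_1)}\,\Xi,\qquad \Xi=\sum_je^{-\beta'(Z_1-Z_j)},\tag{13}$$
for any fixed $\beta'\in(1,1/\alpha)$ and large $n$. All moments of $\Xi$ are bounded. Indeed,
$$\Xi\le\#\{j:Z_j>0\}+e^{-\beta'Z_1}\sum_{Z_j\le0}e^{\beta'Z_j},$$
and the count and the last sum are sums of independent $[0,1]$ variables with bounded total mean.

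Third, price gaps can replace position gaps. Fix $b$ with $\liminf(g+b)>0$. The condition $S^{(1)}_t-S^{(2)}_t>e^{rt}y_t\sigma(g+b)/m$ says that the leader's position exceeds
$$\frac m\sigma\log\Big(e^{\sigma Z_1/m}+\frac\sigma m(g+b)\Big).$$
This equals $g+Z_1+b+o(1)$, uniformly for $|Z_1|\le\sqrt m$. The second highest position falls outside this range with probability $O(e^{-\sqrt m})$. By Cauchy–Schwarz that event contributes $o(\nu)$ to all the gains below.

**Lemma 4** *Let $0<\alpha<1$ and $u=\Delta$. In units of $\nu/(1+\alpha)$, the following hold.*

*(i) $\mathbb E[G_t^+]$ tends to $\mathbb E[\Sigma^{-\alpha}]$. So does $\mathbb E[G_t;A]$ for an event $A$ of the form (1) with $p=m/(\alpha\sigma)$.*

*(ii) The supremum of $\mathbb E[G_t;A]$, over events determined by the $k$ highest prices at the exercise dates up to $t$, tends to $\mathbb E[\Sigma_k^{-\alpha}]$ for $k\ge2$, and to $0$ for $k=1$.*

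*(iii) For each $c>0$, there is an event of García's form for which $\mathbb E[G_t;A]$ tends to*
$$(1-e^{-c})^{1+\alpha}\Big(\frac{1-\alpha}{(1+\alpha)(1-(1+c)e^{-c})}\Big)^\alpha .$$

*The events used for the lower bounds have probability $O(e^{-g})$.*

*Proof. Step 1: the rivals forget their past.* Given the history up to $t-\Delta$, the rivals are independent, with densities $f^j\le s^{-1/2}$. The sum $\sum_jf^j(z)$ has mean $(1-1/n)f_t(z)$ and variance at most $f_t(z)s^{-1/2}$. Here $s\to\infty$.

I use the inequality of Le Cam (1960) in the following form. Independent points with densities $f^j$, restricted to an interval, are within total variation distance $\sum_j(\int f^j)^2+\int|\sum_jf^j-f|$ of a Poisson process with intensity $f$, the integrals being over that interval. With $f=e^{-z}$ this bound tends to zero in mean on every $[-a,a]$, and hence on $[-a_n,a_n]$ for some $a_n\to\infty$.

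So we may construct $(\gamma_j)$, independent of asset 1 and of the history up to $t-\Delta$, such that with probability tending to one the points $Z_j$ and $-\log\gamma_j$ coincide on $[-a_n,\infty)$.

*Step 2: the value of switching.* For fixed $x$,
$$H(g+x)/D\to e^{-\beta x}\Sigma\quad\text{and}\quad\sum_je^{\beta Z_j}\to\Sigma\quad\text{in probability.}\tag{14}$$
To see this, note that $\psi(g+y)/D\to e^{-\beta y}$ locally uniformly. By (10) and $\beta>1$, rivals below $-a$ contribute at most $C_xe^{-ca}$ in mean to $\sum_j\psi(g+x-Z_j)/D$. The same holds for $\sum_je^{\beta Z_j}$. With (8), this proves the upper bound on $H$.

For the lower bound, keep only the rivals in $[-a,a]$ and put $\pi_j(v)=\bar\Phi((v-Z_j)/\sqrt s)$. By Bonferroni's inequality it suffices to show that $\int q(v-g-x)\pi_i\pi_j\,dv=o(D)$ for $i\ne j$. On $v\ge g/4$ the factor $\pi_i$ tends to zero uniformly, and the remaining integral is at most $\psi(g+x-Z_j)=O(D)$. On $v\le g/4$ the integral is at most
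$$m^{-1}e^{-(1+o(1))9g^2/32s}=m^{-17/8+o(1)}=o(D).$$

*Step 3: explicit rules.* Let $A$ be the event that the leader exceeds $g+\phi_n(Z)$, where $\phi_n\ge Z_1-C$ and $\phi_n\to\phi$ in probability. Then $\mathbb P(A)=O(e^{-g})$. The bound (13) provides uniform integrability in (12), so
$$\frac{\mathbb E[G_t;A]}\nu\to\mathbb E\int_\phi^\infty e^{-x}(1-e^{-\beta x}\Sigma)\,dx=\mathbb E\Big[e^{-\phi}-\frac{e^{-(1+\beta)\phi}\,\Sigma}{1+\beta}\Big].\tag{15}$$
In the same way,
$$\frac{\mathbb E[G_t^+]}\nu\to\mathbb E\int e^{-x}(1-e^{-\beta x}\Sigma)^+dx=\frac{\mathbb E[\Sigma^{-\alpha}]}{1+\alpha}.$$

The choice $\phi_n=\alpha\log\sum_je^{\beta Z_j}$ is the norm rule, and proves (i). The choice $\phi_n=\alpha\log\Sigma_k$, evaluated at $\gamma_j=e^{-Z_j}$, proves the lower bound in (ii).

García's events give $e^{-\phi}=\lambda\min(c,\gamma_1)$ for any $\lambda,c>0$. We have $\mathbb E[\min(c,\gamma_1)]=1-e^{-c}$. Also
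$$\mathbb E[\min(c,\gamma_1)^{1+\beta}\,\Sigma_2]=\int_0^c\Big(x+\frac{x^2}{\beta-1}\Big)e^{-x}dx+\frac{c^2e^{-c}}{\beta-1}=\frac{\beta+1}{\beta-1}\big(1-(1+c)e^{-c}\big).$$
Maximizing (15) over $\lambda$ proves (iii).

*Step 4: the upper bound in (ii).* Fix $x$ and $a$, and put $F=\min(a,e^{-\beta x}\Sigma)$. When asset 1 leads, $A$ is determined by its path, the history up to $t-\Delta$, and $Z_1,\dots,Z_{k-1}$. Since $g\to\infty$, the condition $Z_1<g+x$ has probability tending to one. By Step 1 and (14), the inner expectation in (12) is at most
$$\mathbb E\big(1-\mathbb E[F\mid\gamma_1,\dots,\gamma_{k-1}]\big)^++o(1),$$
uniformly in $A$. Letting $a\to\infty$ gives $\mathbb E(1-e^{-\beta x}\Sigma_k)^+$ for $k\ge2$. For $k=1$ it gives zero, because $\mathbb E[\Sigma]=\infty$. Integration against $e^{-x}dx$ finishes the proof. □

**Lemma 5** *Let $s/\ell\to0$ and $\liminf s\ell>0$.*

*(i) For $\varepsilon>0$, let $A$ be the event that the two highest positions differ by more than $g+\varepsilon$, or the corresponding event for the price gap. With $H$ evaluated at the leader,*
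$$\mathbb P(A)\sim e^{-g-\varepsilon},\qquad\mathbb E[M_t;A]\sim y_1e^{-g-\varepsilon},\qquad\mathbb E[M_tH;A]=o(\nu).$$

*(ii) The supremum of $\mathbb E[G_t;A]$, over events determined by the path of $M$ on $[0,t]$, is $o(\nu)$.*

*Proof.* The first two claims in (i) follow by dominated convergence, as in Lemma 3. The third follows from (13), since $\beta_n\to\infty$.

For (ii), choose $\varepsilon>0$ with $g\ge5\varepsilon$. The logarithmic derivative found in Lemma 3 shows that $\psi(g-2\varepsilon)/D\to\infty$. Fix $x$, and condition on $X^1_t=g+x$. Let $t_1=t-d/m^2$. On $[t_1,t]$ define positions with $s$ frozen at its value at $t$. The rivals are then standard Brownian motions run for time $d$.

Let $\mathcal H$ be generated by asset 1 up to $t$ and by the rivals up to $t_1$. Consider two events:

- $B_1\in\mathcal H$: asset 1 stays above $x+4\varepsilon$ on $[t_1,t]$, and the highest rival at $t_1$ lies in $[-a,x+\varepsilon]$.
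- $B_2$: all rivals stay below $x+4\varepsilon$ on $[t_1,t]$.

The upper limit of $\mathbb P(\{Z_1<x\}\setminus(B_1\cap B_2))$ is arbitrarily small for small $d$ and large $a$. Indeed, in these units asset 1 is a Brownian bridge with bounded drift, and the highest rival at $t_1$ is tight. By the reflection principle, the expected number of rivals that reach $x+\varepsilon$ during $[t_1,t]$ and finish below $x$ is at most $2L(x+\varepsilon)\bar\Phi(\varepsilon/\sqrt d)$. So the complement of $B_1\cap B_2$ contributes arbitrarily little to the inner expectation in (12).

On $B_1\cap B_2$ asset 1 leads throughout $[t_1,t]$, so there $A$ coincides with an event in $\mathcal H$. Given $\mathcal H$ and $B_2$, the rivals remain independent. On $B_1$ the highest of them finishes above $x+2\varepsilon$ with conditional probability at least some $c>0$ that does not depend on $n$. By (8),
$$\mathbb E[1-H(g+x)/D\mid\mathcal H,B_2]\le1-c\,\psi(g-2\varepsilon)/D<0$$
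on $B_1$, for large $n$. The upper limit of the inner expectation in (12) is therefore at most zero for every $x$. □

**Proof of Theorems 1–3.**

Write $t_j=1-j\Delta$, and let $s=m^2\Delta$ from now on. Every rule satisfies
$$\mathbb E[G_\tau]\le\mathbb E[G_{t_1};\tau=t_1]+\sum_{j\ge2}\delta j\Delta I_{t_j}.\tag{16}$$
The date $0$ can be dropped, since $G_0<0$ for large $n$.

*The case $\alpha>1$.* We have $\chi(js)\ge\chi(s)+(j-1)s/2$. By Lemma 2, the dates with $j\ge2$ and $j\Delta\le1/2$ contribute at most
$$\Delta y_1e^{-\chi(s)/t_1}\sum_{j\ge2}j\,e^{-(j-1)s/2+o(js)}=o(\mathbb E[G_{t_1}^+]).$$
Positive dates with $j\Delta>1/2$ exist only if $N\ge3$. In that case $\mathbb E[G^+_{t_1}]\ge y_1n^{-1/2+o(1)}$, so they are negligible by Lemma 1.

Hence $\Pi\sim\mathbb E[G_{t_1}^+]$, and both rules of Lemma 2 have share tending to one. The formula $\Pi/y_1=\Delta e^{-\chi(s)/t_1+o(s)}$ gives Theorem 3(a), and Theorem 3(b) for $\alpha>1$.

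*The case $\alpha<1$ with $s\ell\to\infty$.* By (11), the sum in (16) is at most
$$C\Delta y_1\sum_{j\ge2}j\,e^{-(2-o(1))\sqrt{js\ell}}=o(\nu),$$
where $\nu$ is evaluated at $t_1$. So only that date matters.

If $\alpha=0$, Lemmas 3 and 5, with $\varepsilon\to0$, give $\Pi\sim\nu$ and the asserted shares.

If $\alpha>0$, the shares follow from Lemma 4 once $\mathbb E[\Sigma^{-\alpha}]$ is known. The Laplace transform of $\Sigma$ is $\exp(-\Gamma(1-\alpha)v^\alpha)$, so
$$\mathbb E[\Sigma^{-\alpha}]=\frac1{\Gamma(\alpha)}\int_0^\infty v^{\alpha-1}e^{-\Gamma(1-\alpha)v^\alpha}dv=\frac{\sin\pi\alpha}{\pi\alpha}.$$
The strict conditional Jensen inequality gives $\rho_k<\rho_{k+1}$. Since $\Sigma_k\to\Sigma$ and $\Sigma_k^{-\alpha}\le\gamma_1$, we get $\rho_k\to1$. The upper bound for García's rule follows from $\mathcal C_G\subset\mathcal C_2$. Finally, $\Pi/y_1\asymp\Delta e^{-g}=m^{-2-2\alpha+o(1)}$, which completes Theorem 3(b).

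*The case $s\ell\to\kappa<\infty$.* Put $\omega=1/(m^2\ell)$. Dates with $m^2u<\ell^{-2}$ contribute $o(y_1\omega)$ to the bound on $\Pi$ in (4). By (11) and dominated convergence,
$$\Pi\le(1+o(1))\,\delta y_1\omega J(\kappa),$$
where $J(0)=\int_0^\infty e^{-2\sqrt v}dv=1/2$. For $N=\infty$, first let $N\to\infty$ in (4) with $n$ fixed; (3) shows that the Bermudan values converge.

For the lower bound, choose finitely many exercise dates $1-u_i$ with $u_i/\omega\to v_i$, where $0=v_0<v_1<v_2<\cdots$. Put $u_0=0$. Exercise at the first of these dates at which the event $A_i$ of Lemma 5(i) occurs. This rule is in $\mathcal C_G$ or in $\mathcal C_{\rm norm}$, according to the version of $A_i$ used.

At these dates $M/y_1\to1$ in probability, and the terms in $H$ are $o(y_1\omega)$. So (6) gives
$$\mathbb E[G_\tau]\ge\delta y_1\mathbb E[1-\tau]-o(y_1\omega).$$
Moreover,
$$\mathbb E[1-\tau]\ge\sum_i(u_i-u_{i-1})\,\mathbb P(A_i)\sim\omega\sum_i(v_i-v_{i-1})e^{-2\sqrt{v_i}-\varepsilon}.$$
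The last sum can be brought arbitrarily close to $J(\kappa)$. This proves Theorem 3(c), and shows that both classes have share tending to one.

Now let $\tau\in\mathcal C_1$, and round it up to the grid $1-i\varepsilon\omega$, $i\ge0$. By (3), this lowers its gain by at most $C\varepsilon y_1\omega$. By Lemma 5(ii), each fixed $i\ge1$ contributes at most $o(y_1\omega)$ to the gain of the rounded rule. By (4) and (11), the indices $i>i_0$ contribute at most
$$Cy_1\omega\sum_{i>i_0}i\varepsilon\,e^{-\sqrt{i\varepsilon}}.$$
Letting $n\to\infty$, then $i_0\to\infty$, then $\varepsilon\to0$ gives $\rho(\mathcal C_1)\to0$.

*The strike.* Let $K>0$. Given $\tau$, let $\tau'$ equal $\tau$ when $h_\tau>0$, and $1$ otherwise. Then $\tau'$ uses the same information as $\tau$. Since $r\ge0$,
$$\mathbb E[h_\tau]-V^E\le\mathbb E[h_{\tau'}]-V^E\le\mathbb E[G_{\tau'}].$$
So all the upper bounds on gains persist. Conversely, every $\tau$ satisfies
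$$\mathbb E[h_\tau]-V^E\ge\mathbb E[G_\tau]-rK\,\mathbb E[1-\tau]-K\,\mathbb P(M_1<K).$$
For the rules constructed above, $\mathbb E[1-\tau]=o(\Pi)$, by Lemmas 2, 4 and 5 and because $y_1\to\infty$. The last probability is at most $e^{-cn}$, while $\Pi\ge n^{-2}$. Hence $V-V^E\sim\Pi$, and the shares have the limits found for $K=0$. In every case $\Pi=o(y_1)$, so $V\sim y_1$. □
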